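# Universal Reference Relations: When One Residual Distribution Identifies a Smooth Regression Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector summary pseudo posteriors compare a simulator with scientific targets through summaries of a scalar residual $Y-f(X)$. Adding summaries shrinks the identified set, but only until the residual distribution is exhausted. We ask whether the reference relation $f$ can be chosen so that this one distribution determines the whole simulator. We study simulators $Y=m(X)+\sigma Z$ with independent Gaussian noise and $X\in[0,1]^d$. The regression function and the positive density of $X$ are unknown elements of the Sobolev space $H^s$, with $s\ge 2d+3$, and $\sigma$ is also unknown. For $\alpha>d/2$, we show that some $f\in H^\alpha$ identifies every such simulator if and only if $\alpha<s-(d-1)/2$. Below this threshold, an explicit and arbitrarily small perturbation of any relation in $H^s$ suffices. At and above it, under a uniform design, identification fails for almost every linear tilt of every regression function. These results concern population identification and give no finite-sample rates.

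## 1 Introduction

Scientific knowledge often reaches a simulator in the form of a scaling relation. A published or fitted curve $f$ turns each simulated pair $(X,Y)$ into a residual $Y-f(X)$, and parameters are judged by the residuals they produce. This reduction is inexpensive and easy to interpret. It also discards the predictor, so two simulators that produce the same residuals at different locations become indistinguishable.

Farahi et al. (2026) formalized this approach using the residual mean. The paper introducing Vector Summary Pseudo Posteriors, which we cite as [VSPP], replaces the mean by a vector of residual summaries and shows that added summaries give nested exact match sets. Its plane to curve example suggests a limit to this strategy. There the residual is Gaussian at every parameter value. Once two moments are matched, no further summary can shorten the remaining curve.

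The limit of the nested sets is determined by the reference relation, which [VSPP] holds fixed. We therefore ask: **is there a single reference relation whose residual distribution identifies every smooth regression simulator, and how smooth can that relation be?** We call such a relation *universal*. It must encode two unknown functions of $d$ variables in one distribution on the line.

We answer this question for predictors in $[0,1]^d$, independent Gaussian noise, and regression functions and positive design densities in $H^s$ with $s\ge2d+3$. Write $s_*=s-(d-1)/2$. There are three contributions.

1. **Construction.** Section 3 defines a function $z$ that lies in $H^\alpha$ for every $\alpha<s_*$. Adding any nonzero multiple of $z$ to any relation in $H^s$ makes it universal. A limit formula recovers the regression function and the design density point by point.

2. **Sharp threshold.** Section 4 shows that no relation in $H^{s_*}$ is universal, even when the design is known to be uniform and the noise level is known. For $d\ge2$, almost every linear tilt of a given regression function then has indistinguishable competitors arbitrarily close to it.

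3. **Summary vectors.** With a universal relation and exact targets, the exact match sets of the raw residual moments shrink to the true parameter, uniformly over compact simulator classes. Finitely many moments suffice when the two unknown functions lie in a finite-dimensional linear space.

## 2 Related work

**Identification from summaries.** [VSPP] describes local identification of a finite-dimensional parameter through the rank of the mismatch map. Shalizi (2021) and Wieck-Sosa and Shalizi (2026) obtain global identification of $p$ parameters from $2p+1$ generic or random features, under regularity conditions. Their features can depend on the whole observation. Ours must factor through one scalar residual, and the parameter is infinite-dimensional.

**Unlinked regression.** Recovering $m-f$ from the residual distribution is a regression problem in which the pairing of predictors and responses has been lost. Existing nonparametric results use monotonicity (Rigollet and Weed, 2019; Balabdaoui et al., 2021), or cyclical monotonicity with a response of the same dimension as the predictor (Slawski and Sen, 2022). With several predictors and a scalar response, identification is delicate even for linear models (Balabdaoui et al., 2025). Our positive result has no shape constraint and uses no observations of the predictor. A known rough offset takes their place.

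**Inverse problems with one measurement.** Helin et al. (2010) and Feizmohammadi and Kian (2020) determine coefficients of wave equations from a single input that superposes countably many probes. We borrow this idea. Reading a point value from a quadratic phase is also an established device (Bukhgeim, 2008). To our knowledge, neither the existence of a universal reference relation nor its smoothness threshold has been established before.

**Smoothing by averaging.** The number $(d-1)/2$ is the classical Sobolev gain of the Radon transform (Natterer, 1986). Our negative result obtains this gain through the oscillatory integral argument of Hörmander (1973). It then uses the gain inside a correction scheme in the style of Nash (1956) to make two residual distributions exactly equal.

## 3 Methodology

**Reference relation and residual summaries.** Let $\mathcal X=[0,1]^d$. A reference relation is a continuous function $f:\mathcal X\to\mathbb R$, and the residual is $R=Y-f(X)$. Given summary functions $g_1,g_2,\dots$ and targets equal to their population values at $\theta^*\in\Theta$, the exact match set is

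$$
\Theta_K^\dagger(\theta^*)=\{\theta\in\Theta:\ \mathbb E_\theta\, g_k(R)=\mathbb E_{\theta^*}g_k(R),\ k=1,\dots,K\}.
$$

Under the assumptions of [VSPP, Theorem 1], the pseudo posterior concentrates on this set. Whatever the summaries, the set contains every parameter with the same residual distribution as $\theta^*$.

**Perturbing the relation.** Fix $\chi\in C^\infty(\mathbb R^d)$ that is positive on $(0,1)^d$ and zero elsewhere. Fix a dense sequence $(c_k)$ in $\mathcal X$, and let $\lambda_k=2^{k!}$. Define

$$
z=\sum_{k\ge1}z_k,\qquad z_k(x)=\lambda_k^{-s_*}\,\chi(x)\cos\bigl(\lambda_k|x-c_k|^2\bigr),\qquad s_*=s-\frac{d-1}{2}.\tag{1}
$$

We replace a relation $f_0$ by $f_0+\varepsilon z$ and compute the targets relative to the new relation. The weighting algorithm is unchanged.

Each $z_k$ is a pattern of concentric rings around $c_k$. It leaves a small oscillation in the distribution of $f(X)-m(X)$. At frequencies that are small multiples of $\lambda_k$, this oscillation sits near the value $f(c_k)-m(c_k)$, and its amplitude records the design density at $c_k$. The gaps between the $\lambda_k$ keep the contributions of different points apart.

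## 4 Theoretical guarantees

We first specify the simulator class. We then state the threshold, its two halves, and the consequence for finite summary vectors. Appendix A contains the proofs.

### 4.1 Simulator class and assumptions

Let $H^s$ denote the restrictions to $\mathcal X$ of real functions in the $L^2$ Sobolev space $H^s(\mathbb R^d)$.

**Assumption A (Regression simulator).** The parameter is $\theta=(w,m,\sigma)$, where $w\in H^s$ is a probability density positive on $\mathcal X$, $m\in H^s$, and $\sigma\ge0$. The simulator draws $X\sim w$ and an independent $Z\sim N(0,1)$, and returns $X$ and $Y=m(X)+\sigma Z$.

**Assumption B (Smoothness).** The real number $s$ satisfies $s\ge2d+3$.

Let $\mathcal S^s$ be the class of all such parameters, with distance $\|w-w'\|_\infty+\|m-m'\|_\infty+|\sigma-\sigma'|$. A reference relation is **universal** if distinct elements of $\mathcal S^s$ have distinct residual distributions.

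### 4.2 Main results

**Theorem 1 (Sharp smoothness threshold).** *Suppose Assumptions A–B hold, and let $\alpha>d/2$. Then $H^\alpha$ contains a universal reference relation if and only if*

$$
\alpha<s-\frac{d-1}{2}.
$$

*In that case, the universal relations form a dense $G_\delta$ subset of $H^\alpha$.*

The condition $\alpha>d/2$ only ensures that the relations are continuous. With one predictor, any loss of smoothness relative to the simulator is enough. Each further predictor costs half a derivative.

The existence statement is constructive.

**Theorem 2 (An explicit universal relation).** *Suppose Assumptions A–B hold. The function $z$ in (1) lies in $H^\alpha$ for every $\alpha<s_*$. For every $f_0\in H^s$ and every $\varepsilon\ne0$, the relation $f_0+\varepsilon z$ is universal.*

The proof rests on a recovery formula. For $u\in C^d(\mathbb R^d)$, define

$$
\mathcal C(u)=\{u(x):\ x\in\mathcal X,\ \ x_i(1-x_i)\,\partial_iu(x)=0\text{ for all }i\}.
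$$

This is the set of critical values of $u$ on the faces of the cube, including its interior and its vertices. It is compact, and it has measure zero by Sard's theorem.

**Proposition 3 (Pointwise recovery).** *Suppose Assumption B holds. Let $b,w\in H^s$ and $u=b+z$. For a real $\eta\in C_c^\infty(\mathbb R\setminus\mathcal C(u))$, put*

$$
\Phi(\xi)=\int_{\mathcal X}\eta(u)\,e^{i\xi u}\,w\,dx .
$$

*If $c\in(0,1)^d$ and $k\to\infty$ along a subsequence with $c_k\to c$, then*

$$
\lim_{T\downarrow0}\ \lim_{k}\ \frac{\lambda_k^{2s-1}}{T}\int_T^{2T}|\Phi(t\lambda_k)|^2\,\frac{dt}{t^2}
=\frac{\pi^d}{2}\,\bigl\{\chi(c)\,w(c)\,\eta(u(c))\bigr\}^2.\tag{2}
$$

When $w$ is the density of $X$, the left side depends only on the distribution of $u(X)$. If $u(c)\notin\mathcal C(u)$, varying $\eta$ gives first $u(c)$ and then $w(c)$.

The next result shows that failure at the threshold is typical.

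**Theorem 4 (Smoother relations do not identify).** *Suppose Assumptions A–B hold and $f\in H^{s_*}$. Fix $w\equiv1$, $\sigma\ge0$, and $m_0\in H^s$, and let $m_\omega(x)=m_0(x)+\omega^\top x$. For almost every $\omega\in\mathbb R^d$, there is a nonzero $v\in H^s$ such that $m_\omega$ and $m_\omega+v$ give the same residual distribution. If $d\ge2$, then $v$ can be chosen with arbitrarily small $H^s$ norm and with support in any prescribed ball in $\mathcal X$.*

The distribution of $m(X)-f(X)$ depends on $f$ through averages over level sets. For almost every tilt, these averages gain $(d-1)/2$ derivatives. The effect of the rough part of $f$ can then be cancelled by a correction in $H^s$.

The last result returns to finitely many summaries.

**Proposition 5 (Exact match sets shrink to a point).** *Suppose Assumptions A–B hold and $f$ is universal.*

*(i) Let $(g_k)$ be the powers $r^k$, or an enumeration of $\cos(ar)$ and $\sin(ar)$ for $a\in\mathbb Q$. For every compact $\Theta\subset\mathcal S^s$,*

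$$
\sup_{\theta^*\in\Theta}\operatorname{diam}\Theta_K^\dagger(\theta^*)\longrightarrow0\qquad\text{as }K\to\infty .
$$

*(ii) For every finite-dimensional subspace $V\subset H^s$, there is a finite $K$ such that the first $K$ raw residual moments distinguish all parameters with $w,m\in V$.*

The same relation works for every $\Theta$ and $V$. The trigonometric summaries are bounded, so they also satisfy the batch concentration assumption of [VSPP].

**Illustrations.** Let $d=1$, let $X$ be uniform, and let $m(x)=a+bx$. Against a linear relation with slope $b_0$, the slopes $b$ and $2b_0-b$ give the same residual distribution after the intercept is adjusted. Adding $\varepsilon z$ removes this ambiguity, and finitely many moments then identify $(a,b,\sigma)$. For $d=3$ and $s=9$, no relation in $H^8$ is universal, while $z$ is universal and lies in every $H^\alpha$ with $\alpha<8$.

## 5 Discussion

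The choice of reference relation is part of the identification problem. Under Assumptions A–B, an arbitrarily small change to a smooth relation allows its residual distribution to determine the joint distribution of $(X,Y)$. Theorem 1 gives the exact Sobolev smoothness that must be given up.

Some restriction on the noise is necessary. Fix a design, take $m_1\ne m_2$ with equal means, and put $u_j=m_j-f$. Let $X'$ be an independent copy of $X$. Give the first simulator the centered version of $u_2(X')$ as noise, and the second the centered version of $u_1(X')$. Their residual distributions agree, whatever $f$ is.

The negative result treats the relation as fixed in advance, and its exceptional set of tilts need not be empty. If $f$ equals the true regression function, for example, the residual distribution identifies $m$ but carries no information about $w$.

Identification also does not imply efficient estimation. Gaussian noise damps frequency $\xi$ by $e^{-\sigma^2\xi^2/2}$, so (2) is not a practical estimator, and Proposition 5 gives no bound on $K$. Choosing a relation for a given sample size remains open. So does the threshold for $s<2d+3$, a range our estimates do not cover.

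# Appendix

## A Proofs of theoretical guarantees in Section 4

The proofs of Proposition 3 and Theorem 4 use none of the other results. Theorem 2 follows from Proposition 3, and Theorem 1 follows from Theorems 2 and 4.

Write $n=\lfloor s\rfloor+1$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $|h|_k$ be the largest supremum norm among the partial derivatives of $h$ of order at most $k$. Assumption B gives

$$
s_*-d/2\ge d+7/2,\tag{3}
$$

so $H^s\subset H^{s_*}\subset C^{d+3}$.

We use two standard inequalities. The first is interpolation on a convex domain (Hörmander, 1976, Appendix A):

$$
|h|_k\le C\,|h|_a^{(b-k)/(b-a)}\,|h|_b^{(k-a)/(b-a)},\qquad a<k<b .
$$

The second is the product inequality of Moser (1966). If $h_1,\dots,h_p\in L^\infty\cap H^l(\mathbb R^d)$ and $\sum_j|\beta_j|\le l$, then

$$
\Bigl\|\prod_j\partial^{\beta_j}h_j\Bigr\|_{L^2}\le C\,\max_j\|h_j\|_\infty^{p-1}\,\max_j\|h_j\|_{H^l}.\tag{4}
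$$

Finally, differentiation gives $|z_k|_l\le C_l\lambda_k^{l-s_*}$ for integers $l\ge0$. Sobolev interpolation then gives $\|z_k\|_{H^\alpha}\le C_\alpha\lambda_k^{\alpha-s_*}$ for real $\alpha\ge0$. Hence (1) converges in $C^{d+3}$ and in $H^\alpha$ for every $\alpha<s_*$.

### A.1 Proof of Theorem 1

*Proof.* If $\alpha\ge s_*$, then $H^\alpha\subset H^{s_*}$, and Theorem 4 excludes universality. If $\alpha<s_*$, the relations $f_0+\varepsilon z$ of Theorem 2 are dense in $H^\alpha$.

For $j\ge1$, let $\mathcal S_j$ contain the parameters with $\|w\|_{H^s},\|m\|_{H^s},\sigma\le j$ and $w\ge1/j$. This set is compact in the distance of Section 4.1. Let $F_j$ be the set of $f\in H^\alpha$ for which two elements of $\mathcal S_j$ at distance at least $1/j$ have the same residual distribution.

The residual distribution is weakly continuous in $(f,\theta)$, so compactness makes $F_j$ closed. The universal relations are the complement of $\bigcup_jF_j$. ∎

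### A.2 Proof of Theorem 2

*Proof.* The regularity of $z$ was shown above. Let $f=f_0+\varepsilon z$, and suppose $(w_1,m_1,\sigma_1)$ and $(w_2,m_2,\sigma_2)$ have the same residual distribution.

Since $m_j-f$ is bounded, $\log\mathbb E e^{tR}=\sigma_j^2t^2/2+O(|t|)$. Thus $\sigma_1=\sigma_2$. Put $u_j=(f-m_j)/\varepsilon$, which has the form $b_j+z$ with $b_j\in H^s$. Dividing characteristic functions by their common Gaussian factor shows that $u_1(X_1)$ and $u_2(X_2)$ have the same distribution, where $X_j\sim w_j$.

Let $\mathcal C=\mathcal C(u_1)\cup\mathcal C(u_2)$. For real $\eta\in C_c^\infty(\mathbb R\setminus\mathcal C)$, the two functions $\Phi$ coincide. Proposition 3 gives

$$
w_1(c)\,|\eta(u_1(c))|=w_2(c)\,|\eta(u_2(c))|,\qquad c\in(0,1)^d .
$$

If $u_1(c)\notin\mathcal C$, take $\eta$ equal to one at $u_1(c)$ and supported arbitrarily close to it. This forces $u_2(c)=u_1(c)$ and then $w_2(c)=w_1(c)$. By continuity, it remains to show that such points $c$ are dense.

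Otherwise $u_1$ maps some open ball $\mathcal B$ into the null set $\mathcal C$, so it is constant on $\mathcal B$. The function $u=u_1+x_1$ is then affine and nonconstant there. Choose $c\in\mathcal B$ with $u(c)\notin\mathcal C(u)$. Apply Proposition 3 to $u$, with $w\in C_c^\infty(\mathcal B)$ and $\eta$ chosen so that $w(c)\eta(u(c))\ne0$. The function $\Phi$ decays faster than every power, so the left side of (2) is zero. The right side is positive, a contradiction. ∎

### A.3 Proof of Proposition 3

We use the following form of stationary phase. We include the standard argument to check the number of derivatives.

**Lemma 6 (Stationary phase).** *Let $a$ be supported in $\mathcal X$ with $|a|_{d+1}\le A$. Let $\phi:\mathbb R^d\to\mathbb R$ satisfy $\nabla^2\phi\succeq I$, with derivatives of orders $2,\dots,d+3$ bounded by $A$. If $x_0$ minimizes $\phi$, then*

$$
\lambda^{d/2}\int e^{i\lambda\phi}a\,dx=(2\pi)^{d/2}e^{i\pi d/4}e^{i\lambda\phi(x_0)}\frac{a(x_0)}{\sqrt{\det\nabla^2\phi(x_0)}}+o(1)
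$$

*as $\lambda\to\infty$, uniformly over such $a$ and $\phi$.*

*Proof.* Substitute $x=x_0+y/\sqrt\lambda$. The new phase $\tilde\phi(y)=\lambda\{\phi(x)-\phi(x_0)\}$ satisfies $|\nabla\tilde\phi|\ge|y|$, and its derivatives of orders $2,\dots,d+3$ remain bounded. On $|y|\ge1$, the field $\nabla\tilde\phi/|\nabla\tilde\phi|^2$ and its derivatives through order $d+1$ are therefore $O(1/|y|)$.

After a smooth cutoff, $d+1$ integrations by parts bound the contribution of $|y|\ge\rho$ by $C/\rho$. On $|y|\le2\rho$, the integrand differs by a uniform $o(1)$ from $a(x_0)\exp\{iy^\top\nabla^2\phi(x_0)y/2\}$. Let $\lambda\to\infty$ and then $\rho\to\infty$, and evaluate the Fresnel integral. ∎

*Proof of Proposition 3.* Extend $b$ and $w$ to $H^s(\mathbb R^d)$. Fix $T>0$ with $2T\sup_x\|\nabla^2u(x)\|_{\rm op}<1$. Write $\lambda=\lambda_k$ and $\xi=t\lambda$, with $t\in[T,2T]$.

Call a term *negligible* if its $L^2(dt)$ norm is $o(\lambda^{1/2-s})$. Equivalently, its $L^2(d\xi)$ norm on $[T\lambda,2T\lambda]$ is $o(\lambda^{1-s})$.

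**Step 1: separating the scales.** Let $b_\lambda$ be the Fourier truncation of $b$ to frequencies of length at most $\lambda$. Write

$$
u=u_k+z_k+r_k,\qquad u_k=b_\lambda+\sum_{l<k}z_l,\qquad r_k=b-b_\lambda+\sum_{l>k}z_l .
$$

Then $u_k$ is smooth, $u_k\to u$ in $C^{d+3}$, and

$$
\|r_k\|_{L^2}=o(\lambda^{-s}),\qquad \|u_k\|_{H^n}=o(\lambda^{n-s}).\tag{5}
$$

For the terms involving $b$, these bounds follow by dominated convergence on the Fourier side. For the sums, they follow from $\lambda_{k+1}=\lambda^{k+1}$ and $\lambda_{k-1}=\lambda^{1/k}$.

Let $\psi(r)=\eta(r)e^{i\xi r}$. Taylor's formula gives

$$
\Phi(\xi)=\int_{\mathcal X}\psi(u_k)w+\int_{\mathcal X}\psi'(u_k)r_kw+\int_{\mathcal X}\psi'(u_k)z_kw+O(\lambda^{2-2s_*}).\tag{6}
$$

The remainder is negligible because $1/2-s=1-s_*-d/2$ and $s_*>1+d/2$.

**Step 2: the first two terms are negligible.** Let $S=\mathcal X\cap u^{-1}(\operatorname{supp}\eta)$, and define $S_k$ in the same way using $u_k$. Each $x\in S$ has a coordinate $i$ with $0<x_i<1$ and $\partial_iu(x)\ne0$.

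Choose finitely many smooth functions $\varphi$ that sum to one near $S$. Each is supported in a box on which, for some $i$, we have $0<x_i<1$ and $|\partial_iu|$ is bounded below. For large $k$, these functions sum to one on $S_k$, and $|\partial_iu_k|$ is uniformly bounded below on the corresponding boxes.

Changing variables from $x_i$ to $u_k$ in each box gives $\int_{S_k}|F(u_k)|^2dx\le C\|F\|_{L^2(\mathbb R)}^2$. By duality and Plancherel's theorem,

$$
\Bigl\|\int_{S_k}h\,e^{i\xi u_k}dx\Bigr\|_{L^2(d\xi)}\le C\|h\|_{L^2}.\tag{7}
$$

The second term of (6) therefore has $L^2(d\xi)$ norm $O(\lambda\|r_k\|_{L^2})$ and is negligible.

In the first term, insert the partition of unity and integrate by parts $n-1$ times in $x_i$. There are no boundary terms. Up to a factor of modulus one, each piece becomes

$$
\xi^{1-n}\int_{S_k}e^{i\xi u_k}\,\mathcal L^{n-1}\{\varphi\,w\,\eta(u_k)\}\,dx,\qquad \mathcal Lh=\partial_i(h/\partial_iu_k).
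$$

The amplitude is a sum of bounded factors times products of derivatives of $w$ and $\partial_iu_k$, of total order at most $n-1\le s$. By (4) and (5), its $L^2$ norm is $o(\lambda^{n-s})$. Thus (7) shows that the first term is negligible.

**Step 3: the main term.** For large $k$, the phases $\phi_k^\pm(x)=|x-c_k|^2\pm tu_k(x)$ satisfy $\nabla^2\phi_k^\pm\succeq I$. Let $x_k^\pm(t)$ be their minimizers and $p_k^\pm(t)$ their minimum values. The minimizers converge uniformly in $t$ to the minimizers $x^\pm(t)$ of $|x-c|^2\pm tu(x)$.

We have $\psi'(r)=\{i\xi\eta(r)+\eta'(r)\}e^{i\xi r}$ and

$$
e^{i\xi u_k}z_k=\tfrac12\lambda^{-s_*}\chi\,\bigl(e^{i\lambda\phi_k^+}+e^{-i\lambda\phi_k^-}\bigr).
$$

By Lemma 6, the term containing $\eta'$ is $O(\lambda^{-1/2-s})$ and is negligible. Applying the lemma to the remaining term gives, in $L^2[T,2T]$,

$$
\lambda^{s-1/2}\,\frac{\Phi(t\lambda)}{t}=\frac i2\Bigl\{e^{i\pi d/4}A_+e^{i\lambda p_k^+}+e^{-i\pi d/4}A_-e^{-i\lambda p_k^-}\Bigr\}+o(1),\tag{8}
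$$

where

$$
A_\pm(t)=(2\pi)^{d/2}\,\frac{\chi(x^\pm)\,w(x^\pm)\,\eta(u(x^\pm))}{\sqrt{\det\{2I\pm t\nabla^2u(x^\pm)\}}}.
$$

If $\nabla u(c)=0$, then $x^\pm=c$ and $u(c)\in\mathcal C(u)$. Hence $A_\pm=0$, and both sides of (2) vanish.

Otherwise $x^\pm\ne c$, and comparing each minimum with the value at $c$ gives $u(x^+)<u(c)<u(x^-)$. The derivative of $p_k^++p_k^-$ is $u_k(x_k^+)-u_k(x_k^-)$. For large $k$ it is therefore bounded away from zero on $[T,2T]$, and the second derivative is bounded. Since $A_\pm\in C^1$, one integration by parts shows that the cross term in the squared norm of (8) tends to zero.

The inner limit in (2) is thus $(4T)^{-1}\int_T^{2T}(A_+^2+A_-^2)\,dt$. As $t\downarrow0$, both amplitudes tend to $\pi^{d/2}\chi(c)w(c)\eta(u(c))$, which proves (2). ∎

### A.4 Proof of Theorem 4

If $d=1$, then $u=m_\omega-f\in H^s$. The function $v(x)=u(1-x)-u(x)$ has the required property and is nonzero for all but at most one $\omega$.

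For the rest of this subsection, let $d\ge2$, $x=(x',x_d)$, and $\epsilon_0=1/(8d)$. Fix $\kappa\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\kappa(x)=x$ on $[-3,3]^d$. Let $W$ be a ball centered at zero such that $x\mapsto\omega^\top\kappa(x)$ has $C^1$ norm at most $\epsilon_0$ for $\omega\in2W$.

**Lemma 7 (Local exact matching).** *Let $q\in H^{s_*}(\mathbb R^d)$ with $|q|_1<\epsilon_0$, and put $G=x_d+q(x)+\omega^\top\kappa(x)$. For almost every $\omega\in W$, there are nonzero $v\in H^s(\mathbb R^d)$ of arbitrarily small norm, supported in $[-2,2]^d$, such that*

$$
\int\{\Psi(G+v)-\Psi(G)\}\,dx=0\qquad\text{for all }\Psi\in C^1(\mathbb R).\tag{9}
$$

*Proof of Theorem 4 from Lemma 7.* Put $u_\omega=m_\omega-f\in H^{s_*}$ and fix an open ball $\mathcal B\subset\mathcal X$. For all but at most one $\omega_0$, there is $x_0\in\mathcal B$ with $\nabla u_{\omega_0}(x_0)\ne0$. Choose an invertible matrix $A$ with $A^\top\nabla u_{\omega_0}(x_0)=(0,\dots,0,1)^\top$. Then

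$$
\frac{u_\omega(x_0+\delta Ay)-u_\omega(x_0)}{\delta}=y_d+q^\delta(y)+\{A^\top(\omega-\omega_0)\}^\top y,
$$

where $q^\delta$ does not depend on $\omega$ and tends to zero in $C^1$ on bounded sets as $\delta\to0$.

Multiply $q^\delta$ by a fixed smooth cutoff equal to one on $[-3,3]^d$. For small $\delta$, Lemma 7 applies. Undoing the change of variables gives the required perturbations, supported in $\mathcal B$, for almost every $\omega$ near $\omega_0$. Adding the independent noise preserves equality of distributions. Countably many such neighborhoods, and countably many balls $\mathcal B$, give the theorem. ∎

*Proof of Lemma 7.* We add $q$ one frequency band at a time and restore (9) after each band. In this proof, $|\cdot|_k$ includes derivatives in $\omega\in2W$, while Sobolev norms are taken at fixed $\omega$.

**Step 1: level sets as graphs.** Call a smooth function $U(x,\omega)$ *admissible* if $U-x_d$ and all its derivatives are bounded and $1/4\le\partial_dU\le4$. Let $U^\sharp(x',r,\omega)$ be its inverse in the variable $x_d$. Then $U^\sharp$ is admissible, $U^{\sharp\sharp}=U$, and

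$$
|U^\sharp-V^\sharp|_0\le4|U-V|_0,\qquad |U^\sharp-r|_k\le C\,(1+|U-x_d|_k),\tag{10}
$$

where $C$ depends only on $d$, $k$, $W$, and a bound for $|U-x_d|_1$.

To check the second bound, give a product $\prod_l\partial^{\beta_l}U$ with all $|\beta_l|\ge1$ the *weight* $\sum_l(|\beta_l|-1)$. By the chain rule, a derivative of $U^\sharp$ of order $k\ge1$ is a sum of products of weight $k-1$, divided by powers of $\partial_dU$. Interpolation between orders $1$ and $k$ bounds each product as claimed.

If admissible $U$ and $V$ agree outside a compact set, Fubini's theorem gives

$$
\int\{\Psi(U)-\Psi(V)\}\,dx=-\int\Psi'(r)\int(U^\sharp-V^\sharp)\,dx'\,dr.\tag{11}
$$

**Step 2: the iteration.** Put $\gamma=d+13/4$, $L=n+d+2$, and $\mu_j=\mu_0B^j$. We will choose $B\ge16$ first and then take $\mu_0$ large. In this step, $C$ is independent of $j$, $B$, and $\mu_0$, while $C_B$ may depend on $B$.

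Let $q_j$ be the Fourier truncation of $q$ at radius $\mu_j$. Define

$$
\Delta_j=q_{j+1}-q_j,\qquad G_j=x_d+q_j+\omega^\top\kappa,\qquad \rho_j=1+\sum_{l<j}|\Delta_l|_0 .
$$

By (3) and the Cauchy–Schwarz inequality, $\int\langle\nu\rangle^\gamma|\hat q(\nu)|\,d\nu<\infty$. Hence

$$
|\Delta_j|_0\le C\mu_j^{-\gamma},\qquad |q_j|_{d+3}\le C,\qquad |q_j|_L\le C\mu_j^{L-\gamma}.
$$

For large $\mu_0$, we have $|q_j|_1\le\epsilon_0$ and $\rho_j\le3/2$ for all $j$. We construct smooth functions $v_j$ with the following properties:

- **(a)** $\int\{(G_j+v_j)^\sharp-G_j^\sharp\}\,dx'=0$ for all $r$ and $\omega$.
- **(b)** $v_j=0$ unless $x'\in[-1,1]^{d-1}$ and $|G_j|\le\rho_j$.
- **(c)** $|v_j|_{d+3}\le(1-2^{-j-1})\epsilon_0$.
- **(d)** $|v_j|_L\le\mu_{j+1}^{L-\gamma}$.

Property (b) is equivalent to $(G_j+v_j)^\sharp=G_j^\sharp$ outside $[-1,1]^{d-1}\times[-\rho_j,\rho_j]$. It implies that $v_j$ is supported in $[-2,2]^d$.

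Choose $\varrho\in C_c^\infty((-1,1)^{d-1})$ with integral one and small support. Choose a nonzero $\beta\in C_c^\infty((-1,1)^d)$ with $\varrho(x')\beta(x',r)=0$ and $\int\beta(x',r)\,dx'=0$ for every $r$. Start with

$$
v_0=(G_0^\sharp+\delta\beta)^\sharp-G_0 .
$$

By (10) and interpolation, we can choose $\delta>0$, depending on $\mu_0$, so that $|v_0|_L\le1/\mu_0$. Then (a)–(d) hold for $j=0$.

Given $v_j$, put $U_0=G_{j+1}+v_j$. For $0\le\tau\le1$, define

$$
D_j(r,\omega)=\int(U_0^\sharp-G_{j+1}^\sharp)\,dx',\qquad U_\tau=\bigl(U_0^\sharp-\tau\varrho D_j\bigr)^\sharp,\tag{12}
$$

and set $e_j=U_1-U_0$ and $v_{j+1}=v_j+e_j$.

We check that $U_\tau$ is well defined. The integrand defining $D_j$ is supported in $[-1,1]^{d-1}\times[-\rho_{j+1},\rho_{j+1}]$. Subtracting (a) and using the first bound in (10) gives $|D_j|_0\le C\mu_j^{-\gamma}$. The second bound and (d) give $|D_j|_L\le C\mu_{j+1}^{L-\gamma}$. By interpolation,

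$$
|\varrho D_j|_1\le C_B\mu_j^{1-\gamma}\le1/4
$$

for large $\mu_0$. Since $2/3\le\partial_rU_0^\sharp\le2$, the function inverted in (12) is admissible, with first derivatives bounded independently of $j$, $B$, and $\mu_0$.

Properties (a) and (b) for $j+1$ now follow from (12). Another use of (10) gives

$$
|U_\tau-U_0|_0\le C\mu_j^{-\gamma},\qquad |U_\tau-x_d|_L\le C\mu_{j+1}^{L-\gamma}.\tag{13}
$$

Thus $|v_{j+1}|_L\le C_1\mu_{j+1}^{L-\gamma}$, with $C_1$ independent of $j$, $B$, and $\mu_0$. Choosing $B^{L-\gamma}\ge C_1$ gives (d). Interpolating (13) gives

$$
|U_\tau-U_0|_{d+3}\le C_B\mu_j^{-1/4}\le2^{-j-2}\epsilon_0
$$

for large $\mu_0$, which gives (c).

The functions $v_j$ converge uniformly to $v=v_0+\sum_je_j$, supported in $[-2,2]^d$. By (a) and (11), the limit satisfies (9) for every $\omega$. Consider a line $x'=\text{const}$ on which $\beta$ is not identically zero. There every $e_j$ vanishes and $v_0$ does not. Hence $v\ne0$ for every $\omega$.

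It remains to bound $v$ in $H^s$. From now on $B$ is fixed, and constants are independent of $j$ and $\mu_0$.

**Step 3: averaging over tilts.** Let $U$ be any of $G_j+\tau\Delta_j$, $G_j+\tau\Delta_j+v_j$, or $U_\tau$. Step 2 gives $|U-x_d|_{d+3}\le C$ and $|U-x_d|_L\le C\mu_j^{L-d-3}$. Interpolation then gives $|U-x_d|_k\le C\mu_j^{(k-d-3)_+}$ for $k\le L$. Therefore every product of derivatives of $U$ of weight $p\le L-1$ is bounded by

$$
C\mu_j^{(p-d-2)_+}.\tag{14}
$$

Now let $U$ be one of the first two functions. Suppose $a(x,\omega)$ vanishes for $x\notin[-3,3]^d$ and its $\omega$-derivatives of orders $0,\dots,d+1$ are bounded by $A$. We claim that

$$
\Bigl\|\int e^{-i\xi U}a\,h(x)\,dx\Bigr\|_{L^2(W)}\le CA\,\langle\xi\rangle^{-d/2}\|h\|_{L^2}.\tag{15}
$$

To prove this, insert a smooth nonnegative cutoff in $\omega$ that equals one on $W$ and is supported inside $2W$, and expand the square. On $[-3,3]^d$, property (c) gives $\|\nabla_x\nabla_\omega U-I\|_{\rm op}\le1/2$. The function

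$$
\omega\mapsto\frac{U(x,\omega)-U(y,\omega)}{|x-y|}
$$

therefore has gradient of length at least $1/2$. Its derivatives through order $d+2$ are bounded. Integrating by parts $d+1$ times in $\omega$ bounds the resulting kernel by $CA^2(1+|\xi||x-y|)^{-d-1}$. Schur's test gives (15).

Next take $\Psi'(r)=e^{-i\xi r}$ and define

$$
F(\tau)=\int\{\Psi(G_j+\tau\Delta_j+v_j)-\Psi(G_j+\tau\Delta_j)\}\,dx .
$$

By (11) and (a), $F(0)=0$ and $F(1)=-\hat D_j(\xi,\omega)$. Let $\zeta\in C_c^\infty((-3,3)^d)$ equal one on $[-2,2]^d$. Since $v_j$ is supported there, $F'(\tau)$ is a difference of two integrals of the form

$$
I[U]=\int e^{-i\xi U}\zeta\,\Delta_j\,dx .
$$

We can apply (15) to $I[U]$ directly. We can also first integrate by parts $n$ times in $x_d$, obtaining

$$
I[U]=(i\xi)^{-n}\sum_{l=0}^n\int e^{-i\xi U}a_l\,\partial_d^l\Delta_j\,dx .
$$

Apart from derivatives of $\zeta$ and powers of $1/\partial_dU$, the coefficient $a_l$ consists of products of weight at most $n-l$. Its first $d+1$ derivatives in $\omega$ have weight at most $n-l+d+1\le L-1$. By (14), they are bounded by $C\mu_j^{n-l}$. Also $\|\partial_d^l\Delta_j\|_{L^2}\le C\mu_j^l\|\Delta_j\|_{L^2}$.

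The two applications of (15) give

$$
\|\hat D_j(\xi,\cdot)\|_{L^2(W)}\le C\langle\xi\rangle^{-d/2}\min\{1,(\mu_j/|\xi|)^n\}\,\|\Delta_j\|_{L^2}.
$$

Square this bound, multiply by $\langle\xi\rangle^{2l}$, and integrate in $\xi$. The tail converges because $d\ge2$, and we obtain

$$
\int_W\|D_j\|_{H^l(\mathbb R)}^2\,d\omega\le C\mu_j^{2l-(d-1)}\|\Delta_j\|_{L^2}^2,\qquad d\le l\le n.\tag{16}
$$

This is the gain of $(d-1)/2$ derivatives.

**Step 4: summing the corrections.** By (12), $U_0^\sharp(x',U_\tau,\omega)-\tau\varrho(x')D_j(U_\tau,\omega)=x_d$. Differentiating in $\tau$ and in $x_d$ gives

$$
e_j=\varrho(x')\int_0^1D_j(U_\tau,\omega)\,\partial_dU_\tau\,d\tau .
$$

Let $k\in\{d,n\}$. Each term in an $x$-derivative of $e_j$ of order at most $k$ contains a derivative of $\varrho$, a factor $(\partial_r^lD_j)(U_\tau,\omega)$, and a product of weight at most $k-l$. By (14), that product is bounded by $C\mu_j^{k-\max(l,d)}$. Changing variables from $x_d$ to $U_\tau$ yields

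$$
\|e_j\|_{H^k}\le C\sum_{l=d}^k\mu_j^{k-l}\|D_j\|_{H^l}.
$$

Combining this with (16) and $2s_*=2s-(d-1)$,

$$
\mu_j^{2(s-k)}\int_W\|e_j\|_{H^k}^2\,d\omega\le C\mu_j^{2s_*}\|\Delta_j\|_{L^2}^2,\qquad k\in\{d,n\}.\tag{17}
$$

Because $d<s<n$ and the $\mu_j$ grow geometrically,

$$
\sup_\nu\ \sum_j\ \min_{k\in\{d,n\}}\bigl(\langle\nu\rangle/\mu_j\bigr)^{2(s-k)}\le C .
$$

The Cauchy–Schwarz inequality on the Fourier side therefore gives, for every finite set $J$,

$$
\Bigl\|\sum_{j\in J}e_j\Bigr\|_{H^s}^2\le C\sum_{j\in J}\ \sum_{k\in\{d,n\}}\mu_j^{2(s-k)}\|e_j\|_{H^k}^2 .
$$

The $\Delta_j$ occupy the disjoint frequency bands $\mu_j<|\nu|\le\mu_{j+1}$. By (17), the series $\sum_je_j$ converges in $L^2(W;H^s)$, and

$$
\int_W\|v\|_{H^s}^2\,d\omega\le C\mu_0^{-2}+C\int_{|\nu|>\mu_0}|\nu|^{2s_*}|\hat q(\nu)|^2\,d\nu .
$$

The right side tends to zero as $\mu_0\to\infty$. Along a sufficiently fast sequence of values of $\mu_0$, the nonzero solutions $v$ of (9) therefore tend to zero in $H^s$ for almost every $\omega\in W$. ∎

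### A.5 Proof of Proposition 5

*Proof.* Both sequences of summaries determine the residual distribution. For the powers, this holds because the moment generating function is finite. For the trigonometric summaries, it holds because the characteristic function is continuous. Each population summary is also continuous in $\theta$.

For (i), fix $\delta>0$. Let $E_K$ be the set of pairs in $\Theta^2$ that are at distance at least $\delta$ and agree in their first $K$ summaries. These sets are compact and decreasing. Universality makes their intersection empty, so some $E_K$ is empty.

For (ii), each raw moment is a polynomial in $\sigma$ and the coordinates of $w,m\in V$. By Hilbert's basis theorem, the ideal generated by the polynomials $\mathbb E_\theta R^k-\mathbb E_{\theta'}R^k$, $k\ge1$, is generated by the first $K$ of them for some $K$. Equality of the first $K$ moments then implies equality of all moments, and universality gives $\theta=\theta'$. ∎
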